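# How Much Contingency Does Active Model Selection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coins problem of Madani, Lizotte and Greiner, a learner spends a hard budget of flips on $n$ coins and then picks one, aiming for small expected regret. An optimal strategy may react to every flip. We ask how many rounds of non-contingent allocations are needed to stay within a constant ratio of its regret, at every budget and with no extra flips. We answer this for unit costs and a common Beta prior $B(\alpha,\beta)$ with fixed positive integer parameters. The number of rounds is $\Theta((\log n)^{5/3})$ when $\beta=1$, which includes the uniform prior. When $\beta\ge2$ it is polynomial, $\Theta(n^{(\beta-1)/\beta^3})$. More generally, for large $n$ and every $R\ge C\log n$, we determine up to constant factors the best ratio that $R$ rounds can guarantee.

## 1 Introduction

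A study that compares candidate models seldom receives its measurements one at a time. It orders a batch of tests, waits for the results, and then orders another batch. Waiting is slow, so the study would like to use few batches. Its budget is fixed, so it cannot compensate by buying more tests. How many batches does it need?

Madani, Lizotte and Greiner [MLG04] abstract budgeted model selection as the *coins problem*. They judge an algorithm by whether its regret is within a constant ratio of the optimal regret for the same budget. They show that optimal strategies can be *contingent*, meaning that later flips depend on earlier outcomes, but they raise the possibility that ignoring contingency costs little. They also study *allocational* strategies, which fix all flips in advance, and show that one of these, Round-Robin, has no constant ratio.

We consider all strategies that consist of $R$ successive allocations. In familiar bandit problems, logarithmically many rounds or fewer are enough (Section 5). Here they are not, even with identical costs and identical Beta priors. The obstacle is a set of critical budgets, near which the optimal regret falls steeply. A strategy with few rounds wastes a small fraction of its flips, and so it reaches the fall too late.

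For unit costs and a common prior $B(\alpha,\beta)$ with fixed positive integer parameters, our contributions are:

**1.** A lower bound for every $R$-round strategy. A constant ratio at all budgets requires $\Omega((\log n)^{5/3})$ rounds if $\beta=1$, and $\Omega(n^{(\beta-1)/\beta^3})$ rounds if $\beta\ge2$.

**2.** A batched relative of the Biased-Robin algorithm of [MLG04] that matches these bounds.

**3.** The tight trade-off between rounds and ratio for all $R\ge C\log n$ and large $n$.

Section 2 defines the problem and derives the main theorem from three propositions. Section 3 proves the lower bounds and Section 4 gives the algorithms. Section 5 discusses related work.

## 2 The Coins Problem in Rounds

There are $n$ coins, whose head probabilities $\Theta_i$ are drawn independently from $B(\alpha,\beta)$. Each flip costs one unit, and the budget is an integer $b\ge1$. We call $q_i=1-\Theta_i$ the *bias* of coin $i$, so the best coin has the least bias. A strategy that finally picks coin $I$ has regret $E[q_I-\min_i q_i]$.

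Throughout, $\alpha$ and $\beta$ are fixed positive integers and $n$ is sufficiently large. The positive constants $c,C$, and those implicit in $\lesssim,\gtrsim,\asymp$, depend only on $\alpha,\beta$ and may change between lines. We write $x^\pm=\max(\pm x,0)$ and
$$L=\ln n,\qquad \kappa=n^{-1/\beta}.$$

### 2.1 Strategies

In each round, an *$R$-round strategy* assigns a number of flips to every coin and then sees their outcomes. The assignment and its size may depend on all earlier rounds. On every branch, the strategy uses at most $R$ rounds and at most $b$ flips. Randomization cannot lower the minimum regret, so we take strategies to be deterministic.

Let $r_R(n,b)$ be the least regret of an $R$-round strategy, and let $r^*(n,b)$ be the least regret with no limit on rounds. The best ratio that $R$ rounds can guarantee is
$$\rho(n,R)=\sup_{b\ge1}\frac{r_R(n,b)}{r^*(n,b)}.$$

### 2.2 Beta Densities

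The bias has density $f(q)\propto q^{\beta-1}(1-q)^{\alpha-1}$. The least bias among $n/10$ or more coins, divided by $\kappa$, has bounded moments of each fixed order.

We give each coin an infinite *tape* of outcomes, which its flips reveal in order. Splitting at $q=2t/h$ and applying a Chernoff bound gives, for $t,h\ge1$,
$$\Pr(\text{fewer than } t \text{ tails in } h \text{ flips})\lesssim (t/h)^\beta. \tag{1}$$
Let $T_j$ be the position of the $j$th tail. If $\beta\ge2$, then $ET_j=j\gamma$, where
$$\gamma=E[1/q]=\frac{\alpha+\beta-1}{\beta-1}.$$
If $\beta=1$, then $\Pr(T_1>h)=\alpha/(\alpha+h)$.

Call a coin *ordinary* if $q\ge\kappa$ and *good* if $q\le\kappa/4$. Let $Q$ and $G$ be the laws of the tape under these two conditions. For a word $w$ of length $h\le1/\kappa$ with $t\le\beta$ tails, the probabilities that the tape begins with $w$ satisfy
$$Q(w)\asymp(h+1)^{-\beta-t},\qquad G(w)\asymp\kappa^t. \tag{2}$$
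Both follow by integrating $q^t(1-q)^{h-t}f(q)$. For the lower bound on $Q(w)$, integrate over $[a,2a]$ with $a=\max(\kappa,1/(4h+4))$.

### 2.3 Round Complexity

**Theorem 1** *Fix positive integers $\alpha,\beta$. There is a constant $C_0$ such that, for $n\ge C_0$ unit-cost coins with common prior $B(\alpha,\beta)$ and every $R\ge C_0\ln n$,*
$$\rho(n,R)\asymp
\begin{cases}
\left(1+\dfrac{(\ln n)^{5/3}}{R}\right)\left(1+\dfrac{(\ln n)^{4/3}}{R}\right), & \beta=1,\\[3mm]
1+\dfrac{n^{1/\beta}}{R^{\beta^2/(\beta-1)}}, & \beta\ge2.
\end{cases}$$

Since $\rho$ is nonincreasing in $R$, the ratio stays bounded exactly when $R=\Omega((\ln n)^{5/3})$ for $\beta=1$, and exactly when $R=\Omega(n^{(\beta-1)/\beta^3})$ for $\beta\ge2$.

**Example 1:** Here is the argument in outline for the prior $B(1,2)$. The best coin has bias about $n^{-1/2}$. One pass of Biased-Robin flips each coin until its first tail and costs $2n$ on average. With $\omega n$ further flips, where $n^{-1/4}\le\omega\le1$, a sequential strategy reaches regret of order $1/(\omega n)$.

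An $R$-round strategy cannot always stop at the first tail, and it wastes on the order of $R^{-2}$ flips per coin. If $\omega$ is a small multiple of $R^{-2}$, it must neglect about $\omega n$ coins, which costs regret $\omega n^{-1/2}$. The ratio is about $\sqrt n/R^4$, so $n^{1/8}$ rounds are needed. ∎

Table 1 defines the quantities used in the proof. The critical budgets lie at the centres of *windows*, and $x$ measures the surplus per coin. For $\beta=1$ there is a single window, numbered $j=1$.

| | $\beta=1$ | $\beta\ge2$ |
|---|---|---|
| Window $j$ | $b=n(\alpha L+x)$, $\lvert x\rvert\le\alpha L/2$ | $b=n(j\gamma+x)$, $\lvert x\rvert\le\gamma/2$, $1\le j\le\beta-1$ |
| Width $\delta_j$ | $L^{2/3}$ | $\kappa^{(\beta-1)/(\beta-1+j)}$ |
| Waste $\omega$ | $L^2/R$ | $R^{-\beta}$ |
| $\Phi$ below all windows | $\ln(2b)/b$ | $b^{-1/\beta}$ |
| $\Phi$ in window $j$ | $\kappa\,(x^-/L+1/(x^++\delta_1))$ | $\kappa^j\,(x^-+\kappa\,(x^++\delta_j)^{-j/(\beta-1)})$ |
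| $\Phi$ above all windows | $1/b$ | $1/b$ |
| $\Psi$ in window $j$ | $\kappa\,(x^-+\omega+L^{1/3})/L$ | $\kappa^j\,(x^-+\omega+\delta_j)$ |

Table 1: Budget ranges and regret scales.

For $\beta\ge2$ we will repeatedly use
$$\kappa\,\delta_j^{-j/(\beta-1)}=\delta_j,\qquad \delta_j\ge\delta_1\ge n^{-1/4},\qquad \kappa^{\beta-1}=o(\delta_1).$$

**Proposition 2** *For every budget, $r^*\gtrsim\Phi$.*

**Proposition 3** *There is $c_1>0$ with the following property. Let $R\ge L$, and suppose that $\omega\ge L^{1/3}$ if $\beta=1$, or that $\omega\ge\delta_1$ if $\beta\ge2$. Then $r_R\gtrsim\Psi$ in the first window whenever $0\le x\le c_1\omega$.*

**Proposition 4** *There are constants $A,C_0$ such that the following holds for $R\ge C_0L$. If $b$ lies in window $j$ and $x\le A(\omega+\delta_j)$, then $r_R\lesssim\Psi$. For every other budget, $r_R\lesssim\Phi$.*

*Proof of Theorem 1.* By Propositions 2 and 4, the ratio is bounded except when $x\le A(\omega+\delta_j)$ in some window. There it is $\lesssim\Psi/\Phi$. For $\beta\ge2$,
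$$\Psi/\Phi\lesssim 1+(\omega+\delta_j)^{1+j/(\beta-1)}/\kappa\lesssim1+\omega^{\beta/(\beta-1)}/\kappa.$$
For $\beta=1$,
$$\Psi/\Phi\lesssim(\omega+L^{1/3})(\omega+L^{2/3})/L.$$
These are the expressions in the theorem.

If $\omega$ is too small for Proposition 3, the expressions are bounded, and $\rho\ge1$ is the required lower bound. Otherwise choose a budget in the first window with $x\asymp\omega$ and $x\le c_1\omega$. Proposition 3 gives $r_R\gtrsim\Psi$. Proposition 4, applied with $n$ rounds, gives $r^*\lesssim\Phi$. At this budget, $\Psi/\Phi$ has the order of the expressions above. ∎

The loss depends on the budget being exact. For fixed $\varepsilon>0$, a strategy with $O(\log n)$ rounds and $(1+\varepsilon)b$ flips attains regret $O(r^*(n,b))$, with constants depending on $\varepsilon$. Indeed, $\Psi=O(\Phi)$ when $b$ falls short of the centre of its window by a constant fraction. Otherwise the extra flips lift $x$ above $A(\omega+\delta_j)$.

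## 3 Problem Structure and Lower Bounds

### 3.1 Reduction to One Coin

A *rule* reads one tape in at most $R$ consecutive nonempty blocks, and then accepts or rejects. Each decision depends only on the outcomes already read. The rule may be drawn at random, independently of the tape. Let $N$ be the number of outcomes it reads, and let $\eta=G(\text{reject})$.

**Lemma 5** *Fix an $R$-round strategy with budget $b$ and regret $r$.*

**1.** *Some rule has $E_QN\le b/n$, $Q(\text{accept})\le1/n$ and $r\gtrsim\kappa\eta$.*

**2.** *There is a constant $c_0>0$ such that, for every $\sigma\in(0,1/4]$, either $r\gtrsim\kappa\sigma^2$, or some rule has*
$$E_QN\le\frac{b-c_0/(\kappa\sigma^2)}{n-2},\qquad Q(\text{accept})\le\frac1{n-2},\qquad r\gtrsim\kappa\sigma\eta.$$

*Proof.* For part 1, choose a coin $i$ uniformly and draw all the other tapes from $Q$. The strategy now acts as a rule on tape $i$, accepting when $I=i$. If that tape also has law $Q$, the tapes are independent of $i$, which gives the first two bounds. The events "coin $i$ is good and all others are ordinary" are disjoint, and each has probability $\asymp1/n$. On such an event, rejecting $i$ costs at least $3\kappa/4$. Hence $r\gtrsim\kappa\eta$.

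For part 2, call two coins a *close pair* if their biases lie in $[\kappa/2,\kappa]$ and differ by between $\sigma\kappa/2$ and $\sigma\kappa$. The event that some pair is close and all other coins are ordinary has probability $\asymp\sigma$. Condition on it, and let $M$ be the expected number of flips of the pair.

Suppose $M\le c_0/(\kappa\sigma^2)$. Compare each bias vector with the one obtained by swapping the biases of the pair. Each flip of the pair contributes $O(\kappa\sigma^2)$ to the Kullback–Leibler divergence between the two laws of the history. For small $c_0$, the inequalities of Pinsker and Jensen bound the average total variation distance by $1/2$. The swap preserves the prior, so the strategy misses the best coin with conditional probability at least $1/4$. A miss costs at least $\sigma\kappa/2$, and thus $r\gtrsim\kappa\sigma^2$.

Otherwise, form a rule as in part 1 from this conditional law, choosing $i$ among the $n-2$ ordinary coins. The first two bounds follow as before. The event that there is one close pair, one good coin and $n-3$ ordinary coins has probability $\asymp\sigma$. Given this event, the good coin is rejected with probability $\eta$, at a cost of at least $\kappa/4$. ∎

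### 3.2 The Windows for $\beta\ge2$

The next lemma limits what a rule can save by stopping before the $j$th tail. It also gives two reasons why the rule must read past that tail: to avoid rejecting good coins, and because it has few rounds.

**Lemma 6** *Let $\beta\ge2$ and $1\le j\le\beta$, and consider a rule with $Q(\text{accept})\le1/n$.*

**1.** $E_Q\min(N,T_j)\ge j\gamma-C\kappa^{\beta-1}-C\kappa^{1-j}\eta$.

**2.** *For integers $H$ with $j\le H\le1/(3\kappa)$,*
$$E_Q(N-T_j)^+\ge cH^{1-\beta}\left(1-\frac{C\eta}{(H\kappa)^j}-\frac{CH^\beta}{n}\right).$$

**3.** *If $2R\le1/\kappa$, then $E_Q(N-T_1)^+\ge cR^{-\beta}(1-C\eta-CR^\beta/n)$.*

*Proof.* For part 1, put $h_1=\lfloor1/\kappa\rfloor$. We have $E_QT_j=jE_Q[1/q]\ge j\gamma-C\kappa^{\beta-1}$. By (1), $E_Q(T_j-h_1)^+\lesssim\kappa^{\beta-1}$. It remains to bound $E_Q(\min(T_j,h_1)-N)^+$.

Acceptances contribute at most $h_1/n\le\kappa^{\beta-1}$. A rejection contributes only if it follows a word $w$ of length less than $h_1$ with fewer than $j$ tails. Each such word contributes at most $E_QT_j\lesssim1$, while $G(w)\gtrsim\kappa^{j-1}$ by (2). Summing over these words and averaging over the rule gives $O(\kappa^{1-j}\eta)$.

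For part 2, take the words that end in their $j$th tail and have length in $(H,2H]$. Append $H$ heads to each. This gives $\asymp H^j$ words, none a prefix of another. Each has $Q$-probability $\asymp H^{-\beta-j}$ and $G$-probability $\asymp\kappa^j$.

The expected fraction of these words within which the rule stops and accepts is therefore $O(H^\beta/n)$. The expected fraction within which it stops and rejects is $O(\eta/(H\kappa)^j)$. On each remaining word, $N-T_j\ge H$. Summing their $Q$-probabilities gives the bound.

For part 3, feed the rule $2R$ heads. By (2), it stops within them and accepts with probability $O(R^\beta/n)$, and it stops within them and rejects with probability $O(\eta)$. In the remaining case, at least $R$ of the positions $1,\dots,2R$ do not end a block. If the first tail falls at such a position, the rule has already committed to the next outcome, so $N>T_1$. Each position holds the first tail with $Q$-probability $\gtrsim R^{-\beta-1}$. ∎

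*Proof of Propositions 2 and 3 in the windows, for $\beta\ge2$.* Use the rule of Lemma 5(1), and note that $N=\min(N,T_j)+(N-T_j)^+$. Whenever $b=n(j\gamma+x)$ with $j\le\beta$, Lemma 6(1) gives
$$r\gtrsim\kappa^j\,(x^--C\kappa^{\beta-1}). \tag{3}$$

In window $j$, put $s=x^++\delta_j$. We claim that $r\gtrsim\kappa^{j+1}s^{-j/(\beta-1)}$. Let $D$ be a large constant and let $H=\lfloor(Ds)^{-1/(\beta-1)}\rfloor$, so that $H\le\kappa^{-1/2}$.

If $H<j$, then $s\gtrsim1$, and the claim follows from (3) with $j+1$ in place of $j$. Otherwise, suppose that $\eta\le\varepsilon(H\kappa)^j$ for a small constant $\varepsilon$. Then $\kappa^{1-j}\eta\le\kappa H^j\le\delta_j\le s$. Parts 1 and 2 of Lemma 6 give
$$x\ge(cD/2-C)s>s,$$
a contradiction. So $\eta\gtrsim(H\kappa)^j$, which proves the claim. The claim and (3) together give $r\gtrsim\Phi$.

For Proposition 3, the assumption $\omega\ge\delta_1$ implies $2R\le1/\kappa$, $R^\beta/n=o(1)$ and $\kappa^{\beta-1}=o(\omega)$. Parts 1 and 3 of Lemma 6, with $j=1$, then give $x\ge c\omega-C\eta$. If $x\le c_1\omega$ with $c_1$ small, it follows that $r\gtrsim\kappa\omega\asymp\Psi$. ∎

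### 3.3 The Window for $\beta=1$

Consider a rule with $Q(\text{accept})\le1/(n-2)$ and $R\ge L$. We first show that
$$E_QN\ge\alpha L+\alpha\omega/4-C\ln L-CL\eta. \tag{4}$$

Let $H=\lceil n/L\rceil$, and feed the rule only heads. By (2), it stops before position $H$ with probability $O(\eta+1/L)$. Otherwise its blocks, cut off at $H$, end at positions $0=h_0<h_1<\dots<h_k=H$ with $k\le R$. Direct integration gives
$$Q(h\text{ heads})=(1-\kappa)^h\frac{\alpha}{\alpha+h}\ge\frac{\alpha}{\alpha+h}-\alpha\kappa.$$
The $l$th block is read whenever the tape starts with $h_{l-1}$ heads. Put $\Lambda=\ln(1+H/\alpha)\ge L-C\ln L$. By the AM–GM inequality, the expected cost of these blocks is at least
$$\alpha\sum_{l=1}^k\left(\frac{\alpha+h_l}{\alpha+h_{l-1}}-1\right)-\alpha\ \ge\ \alpha k(e^{\Lambda/k}-1)-\alpha\ \ge\ \alpha\Lambda+\frac{\alpha\Lambda^2}{2R}-\alpha.$$
Averaging over the rule and using $\omega\le L$ proves (4). With unlimited rounds, (4) holds with $\omega=0$.

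*Proof of Propositions 2 and 3 in the window, for $\beta=1$.* Lemma 5(1) and (4) give
$$r\gtrsim\kappa\,(\alpha\omega/4-x-C\ln L)/L. \tag{5}$$
This proves Proposition 3 with $c_1=1/8$.

Next apply Lemma 5(2) with $\sigma^{-2}=D(x^++L^{2/3})$, where $D$ is a large constant. In its second alternative, $E_QN\le\alpha L+x-c_0\sigma^{-2}+1$. Then (4) forces $\eta\gtrsim\sigma^{-2}/L$, so
$$r\gtrsim\frac{\kappa}{\sigma L}\ge\kappa\sigma^2,$$
because $\sigma^{-3}\ge L$. Both alternatives thus give $r\gtrsim\kappa/(x^++L^{2/3})$. Together with (5), this gives $r\gtrsim\Phi$. ∎

### 3.4 Large and Small Budgets

We now complete the proof of Proposition 2. Above all windows, take $\sigma^2=c_0/(2b\kappa)$ in Lemma 5(2). The second alternative is impossible, so $r^*\gtrsim1/b$.

Below all windows, (3) and (5) give $r^*\gtrsim\kappa\gtrsim E\min_iq_i$. Hence $r^*\gtrsim Eq_I$ for an optimal strategy. It suffices to show that $\Pr(q_I\le u)\le1/2$ for $u=c\Phi$.

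Call a coin *touched* if it is flipped or picked. Whether coin $i$ is touched is determined by the other tapes, and at most $b+1$ coins are touched. So $\Pr(q_I\le u)\lesssim bu^\beta$. This settles the case $\beta\ge2$, and also bounded $b$ when $\beta=1$.

For $\beta=1$ and large $b$, let $H=\lceil\sqrt b\rceil$. Draw the other tapes from the prior and give coin $i$ only heads. Let $a_i$ be the probability that it is flipped at least $H$ times. Let $d_i$ be the probability that it is flipped fewer times and picked. Counting expected flips and picks under the prior gives
$$\sum_ia_i\sum_{h<H}\frac{\alpha}{\alpha+h}\le b,\qquad \sum_id_i\,\frac{\alpha}{\alpha+H}\le1.$$
If $I=i$, then one of these two events on the other tapes occurs, or else coin $i$ is touched and has a tail among its first $H$ outcomes. Therefore
$$\Pr(q_I\le u)\lesssim u\,(b/\ln b+H)+bHu^2.$$
The probability is thus at most $1/2$ for $u=c\ln(2b)/b$ with $c$ small. ∎

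## 4 Algorithms and Approximability

We now prove Proposition 4. Given $R\ge L$, we build strategies with $O(R)$ rounds. Dividing $R$ by a constant then gives the proposition, since it changes $\omega$ only by a constant factor.

The basic algorithm, *Screen-and-Duel*, discards most coins in batches and holds a playoff among the rest. It runs on at most $n$ coins and has an accuracy parameter $y\le n^{12}$. We require $y\ge L^{2/3}$ if $\beta=1$, and $y\ge n^{3/4}\kappa$ if $\beta\ge2$. Put
$$W=\min(y,1/\kappa)^{1/(20\beta)},\qquad\tau=W\kappa.$$
Both $y$ and $L$ are at most $W^C$. For $\beta\ge2$ we have $\kappa^{-1/(40\beta)}\le W\le\kappa^{-1/40}$.

### 4.1 The Screen

Each coin is given an integer *type* $(j,H)$ with $0\le j\le12\beta$, $H\ge1$ and
$$W^2\le1/(H\kappa)\le W^{40\beta}. \tag{6}$$
At least $n/10$ coins must have $j\ge1$. For $\beta=1$, all coins have the same type, and either $j=1$ or $H=1$.

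A coin with $j=0$ is dropped without being flipped. The others pass through the following stages in parallel, one block per round.

* **Stage 0.** Flip the coin up to $H$ times. A block that starts after $h$ flips has length $1+\lfloor hL/R\rfloor$ if $\beta=1$, and $1+\lfloor(h/R)^{3/2}\rfloor$ if $\beta\ge2$, cut off at position $H$. Drop the coin after any block that leaves it with at least $j$ tails.
* **Stage $k\ge1$.** In one block, bring the number of flips to $2^kH$. Drop the coin if it now has at least $j(k+1)$ tails.

Let $\tau_k=j(k+1)/(2^kH)$. The last stage is the first $K$ with $\tau_K\le\tau$, and a coin that passes it is a *survivor*. We have $K\lesssim\ln W$, and $\tau_k\ge\tau/2$ for all $k\le K$. The final length $h^*=2^KH$ satisfies $1/\tau\le h^*\lesssim(\ln W)/\tau$. Summing over doublings of $h$ shows that the screen takes $O(R)$ rounds.

**Cost.** For $\beta\ge2$, stage 0 reads at most $\lfloor(T_j/R)^{3/2}\rfloor$ outcomes past $T_j$. By (1), this has mean $O(R^{-\beta})$. For $\beta=1$, the excess is at most $\min(T_j,H)L/R$, which has mean $O(L^2/R)$.

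Again by (1), stage $k+1$ has expected cost $O((k+1)^\beta(2^kH)^{1-\beta})$. The sum over $k$ is $O(H^{1-\beta})$ for $\beta\ge2$, and $O(\ln^2W)=O(\sqrt y)$ for $\beta=1$. So the expected number of flips of one coin is at most
$$j\gamma+C(\omega+H^{1-\beta})\quad(\beta\ge2),\qquad\qquad \alpha L+C(\omega+\sqrt y)\quad(\beta=1). \tag{7}$$

The screen's *allowance* is the sum of these bounds plus a slack. The slack is $n^{3/4}$ if $\beta\ge2$ and $n\sqrt y$ if $\beta=1$. The screen *fails* if its next round would exceed the allowance, or if it ends with no survivors or with more than $W^{2\beta}$ of them.

On failure the algorithm stops. For $\beta\ge2$ it picks any coin. For $\beta=1$ it picks the lowest-numbered coin seen to begin with $h_0=\min(h^*,\lfloor n/L^2\rfloor)$ heads, or any coin if there is none.

**Survival.** In the analysis we define survivors as if the allowance were unlimited, so that coins survive independently. Let $\pi_i(q)$ be the survival probability of coin $i$ at bias $q$. For $j\ge1$,
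$$\pi_i(q)\lesssim e^{-cq/\tau}\ \text{ for all }q,\qquad\quad 1-\pi_i(q)\lesssim(qH)^j\ \text{ for }q\le\tau/22. \tag{8}$$
The first bound is a Chernoff bound at stage $K$. For the second, a drop at stage $k$ has probability at most
$$(eq/\tau_k)^{j(k+1)}\le(eq2^kH)^j\,4^{-jk},$$
and we sum over $k$. Since $\tau H\le1/W$, it follows that $\pi_i\ge1/2$ on $[0,\tau/22]$.

### 4.2 The Playoff

Every step of the playoff uses fresh flips. First flip each survivor $\lceil y^{2/5}/\kappa\rceil$ times, and *shortlist* the four with the fewest tails (or all, if there are fewer). This costs $O(\sqrt y/\kappa)$.

Then pick the winner $I$ by a knockout of at most three *duels*. Let $k^*=\lceil\log_2y\rceil$. At step $k=0,\dots,k^*$ of a duel, flip both coins $\ell_k=\lceil2^k/\kappa\rceil$ times, obtaining $X$ and $X'$ tails. Stop if
$$|\sqrt X-\sqrt{X'}|\ge\lambda_k:=2\sqrt{k^*-k}.$$
The coin with fewer tails at that step wins. Ties are broken arbitrarily.

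The playoff takes $O(L)$ rounds, and its number of flips $Z$ is always $O(y/\kappa)$. We put $Z=0$ if the screen fails.

**Lemma 7** *Let $F$ be the event that the screen fails, and let $q_*$ be the least bias among the participating coins, whose types are $(j_i,H_i)$. Then:*

**1.** $E[q_I;F]\lesssim\kappa/y$.

**2.** $E[q_I-q_*;F^c]\lesssim\kappa/y+\frac{\kappa}{n}\sum_i(H_i\kappa)^{j_i}$.

**3.** $E[(q_I/\kappa)^3;F^c]\lesssim1$ *and* $E[Z(q_*/\kappa)^2]\lesssim\sqrt y/\kappa$.

*Proof of part 1.* By (8), the expected number of survivors is $\asymp W^\beta$. So there are none or too many with probability $O(e^{-cW})$. Let $N_i\le h^*$ be the number of screening flips of coin $i$.

For $\beta\ge2$ we have $EN_i^2\le h^*EN_i\lesssim n^{1/2-c}$. By Bernstein's inequality, the allowance is exceeded with probability at most $e^{-n^c}$. As $W\ge n^c$ and $y\le n^{12}$, this is enough.

For $\beta=1$, flip $h+1$ lies in a block that starts after at least $h/2$ flips. So (1) gives $\Pr(N_i>h)\lesssim(\ln W)/h$, and hence $E\min(N_i,h)^2\lesssim h\ln W$. By Bernstein's inequality, $\sum_i\min(N_i,h)$ exceeds the allowance with probability at most $e^{-cn/h}$. Taking $h=h^*$ gives $\Pr(F)\lesssim e^{-c\sqrt W}$.

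Now take $h=2h_0$. Except with probability $O(e^{-cL^2})$, some tape begins with $h_0$ heads and the screen gets far enough to see it. The lowest-numbered such coin has second moment of bias $O(h_0^{-2})$. By Cauchy–Schwarz,
$$E[q_I;F]\lesssim e^{-cL^2}+\kappa(W+L^2)e^{-c\sqrt W}\lesssim\kappa/y.$$

*Proof of parts 2 and 3.* We begin with three estimates.

First, a binomial variable $X$ satisfies $\Pr(|\sqrt X-\sqrt{EX}|\ge s)\le2e^{-s^2}$. This follows from the Chernoff bound, since $z\ln(z/\mu)-z+\mu\ge(\sqrt z-\sqrt\mu)^2$. Suppose coins of biases $v\le v'$ are each flipped $\ell$ times, giving $X$ and $X'$ tails, and put $u=\sqrt{v'}-\sqrt v$. Then
$$\Pr\big(|\sqrt{X'}-\sqrt X-u\sqrt\ell|\ge s\big)\le4e^{-s^2/4}. \tag{9}$$

Second, for $\ell\ge1/\kappa$ and $p\in\{0,1\}$,
$$n\int|v'-v|^p\,e^{-c\ell(\sqrt{v'}-\sqrt v)^2}f(v')\,dv'\ \lesssim\ \kappa^p(\ell\kappa)^{-(1+p)/2}(1+v/\kappa)^\beta. \tag{10}$$
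To see this, substitute $v=\kappa z^2$ and $v'=\kappa(z+t)^2$. The left side is then at most a constant times $\kappa^p\int_{\mathbb R}|t|^p(z+|t|)^{2\beta-1+p}e^{-c\ell\kappa t^2}dt$.

Third, write $g(v)$ for any function of the form $Ce^{-c\sqrt{v/\kappa}}$. Such a function absorbs powers of $v/\kappa$, and $n\int gf\lesssim1$. Call a survivor $i$ *prominent* if fewer than four survivors have bias below $q_i/4$. The best survivor is always prominent. Condition on $q_i=v$ and on the biases and survival of up to four other coins. We claim that
$$\Pr(i\text{ is prominent})\le g(v),\qquad\Pr(i\text{ is shortlisted})\le g(v). \tag{11}$$

The number of remaining survivors with bias below $v/4$ is a sum of independent indicators with mean $\gtrsim(\min(v,\tau)/\kappa)^\beta$. By (8), the first probability is therefore
$$\lesssim\exp\big(-cv/\tau-c(\min(v,\tau)/\kappa)^\beta\big)\le g(v),$$
where we use $v/\tau+\tau/\kappa\ge2\sqrt{v/\kappa}$ for $v\ge\tau$. A shortlisted coin that is not prominent must do at least as well as one of four given survivors of bias below $v/4$. By (9), this has probability $O(e^{-cv/\kappa})$. This proves (11).

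The loss $q_I-q_*$ is the sum of the losses in the screen, the shortlist and the duels.

*Screen.* For all $q$,
$$1-\pi_i(q)\lesssim(H_i\kappa)^{j_i}(1+q/\kappa)^C.$$
For $q\le\tau/22$ this follows from (8). For larger $q$, the right side is $\gtrsim1$ by (6). A loss occurs only if the best coin is dropped, and it is then at most the bias $v$ of the best survivor. Summing over these two coins and using (11) bounds the expected loss by a constant times
$$\sum_i(H_i\kappa)^{j_i}\;n\!\int v^{1+\beta}g(v)f(v)\,dv\ \lesssim\ \frac\kappa n\sum_i(H_i\kappa)^{j_i}.$$

*Shortlist.* If the best survivor is omitted, four other coins each show no more tails than it does. The loss is at most its gap to any one of them. Given the biases, (9) bounds the probability by
$$\min_{a\le4}4e^{-\ell u_a^2/4}\le4\prod_{a\le4}e^{-\ell u_a^2/16},$$
where $\ell\kappa\ge y^{2/5}$ and the $u_a$ are the four differences of square roots. Sum over the five coins. Apply (11) to the best survivor, and apply (10) once with $p=1$ and three times with $p=0$. The result is $O(\kappa(\ell\kappa)^{-5/2})=O(\kappa/y)$.

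*Duels.* The loss is at most the sum of the gaps in the duels won by the worse coin. By (11), two coins of biases $v<v'$ meet with probability at most $g(v)$. By (9), the worse one then wins at step $k$ with probability at most $4e^{-(k^*-k)}e^{-\ell_ku^2/4}$. By (10), the expected loss is
$$\lesssim\kappa\sum_{k\le k^*}e^{-(k^*-k)}2^{-k}\lesssim\kappa/y.$$
This proves part 2.

The first bound of part 3 follows from (11), since $I$ is shortlisted. For the second, (9) shows that a duel continues past step $k$ with probability $O(\exp(-c\ell_ku^2/(1+\lambda_k)^2))$. The expected number of such duels, weighted by $(q_*/\kappa)^2$, is therefore $O((1+\lambda_k)2^{-k/2})$. When $(1+\lambda_k)2^{-k/2}\le1$, this follows from (10), (11) and $q_*\le v$. Otherwise it holds because there are at most three duels. Adding the cost of the shortlist,
$$E[Z(q_*/\kappa)^2]\lesssim\frac{\sqrt y}{\kappa}+\frac1\kappa\sum_{k\le k^*}(1+\lambda_k)2^{k/2}\lesssim\frac{\sqrt y}\kappa.\qquad∎$$

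### 4.3 Choosing the Parameters

Below, $\varepsilon$ is a small constant. We then choose $A$ large, and finally $C_0$ large. All the types used satisfy (6).

**Budgets $b\ge n^{12}$.** Take $y=\varepsilon b\kappa\ge n^{10}$. Skip the screen, treat every coin as a survivor, and run only step $k^*$ of each duel. This takes at most four rounds and $O(y/\kappa)$ flips, which fits the budget. The bounds (11) hold with $\tau=1$, and the estimates for the shortlist and the duels use no upper limit on $y$. The regret is $O(\kappa/y)=O(1/b)$. From now on, $b<n^{12}$.

**Window $j$, for $\beta\ge2$.** Let
$$s=\varepsilon x^++\delta_j,\qquad y=sn\kappa,\qquad H=\lceil s^{-1/(\beta-1)}\rceil.$$
If every coin has type $(j,H)$, then by (7) the algorithm uses at most
$$n\big(j\gamma+x^+/2+C(\omega+\delta_j)\big)$$
flips. This fits the budget when $x>A(\omega+\delta_j)$. By Lemma 7, the regret is
$$\lesssim\frac1{sn}+\kappa(H\kappa)^j\lesssim\kappa^{j+1}s^{-j/(\beta-1)}\lesssim\Phi.$$
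The middle step uses $s\ge\kappa^{\beta-1}$ and $j\le\beta-1$.

If $x\le A(\omega+\delta_j)$, give a fraction $\varphi$ of the coins the type $(j-1,H')$ instead. Here $H'$ is a constant large enough that each change lowers the bound (7) by at least $0.9\gamma$. The budget is met with
$$\varphi=\frac{x^-+C(\omega+\delta_j)}{0.9\gamma}\le\frac23,$$
rounded up to a multiple of $1/n$. The bound of Lemma 7 grows by $O(\varphi\kappa^j)$. Since $\kappa s^{-j/(\beta-1)}\le\delta_j$, the regret is $O(\Psi)$.

**Above the windows, for $\beta\ge2$.** At the right end of the last window the regret is $O(1/n)$. This covers all larger budgets up to $Cn$. For $b\ge Cn$, use type $(12\beta,1)$ and $y=\varepsilon b\kappa$. The screen costs $O(n)$, and the regret is $O(1/b+n^{-12})=O(1/b)$.

**The case $\beta=1$ with $x=b/n-\alpha L>A(\omega+L^{2/3})$.** For large $C_0$, this includes all budgets above the window. Let $y=\varepsilon x$. Use type $(1,\lceil n/y\rceil)$ if $y\le n$, and type $(12,1)$ otherwise. The cost is at most $n(\alpha L+C(\omega+y))\le b$. The regret is $O(\kappa/y)=O(\Phi)$.

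**Below the windows.** Let $m$ be the largest number of coins for which $b$ lies above all windows. Then $m\le n$, with $m\asymp b$ for $\beta\ge2$ and $m\asymp b/\ln b$ for $\beta=1$. Running the preceding strategies on $m$ coins gives $Eq_I\lesssim m^{-1/\beta}+1/b\lesssim\Phi$. If $b$ is too small for this, then it is bounded and any pick has regret $O(\Phi)$.

### 4.4 Holding Coins in Reserve

The remaining case is $\beta=1$ with $-\alpha L/2\le x\le A(\omega+L^{2/3})$. Here we cannot afford to set aside the worst-case cost of the playoff. The playoff is usually much cheaper than its worst case, so we run it early and spend what it leaves on more coins.

Let $y=L^{2/3}$, and let $a=\alpha L+C(\omega+\sqrt y)$ be the bound (7). With $C$ large enough, $a$ also bounds the expected cost of running stage 0 alone with $j=1$ and $H=n$. Put
$$m=\min\big(n,\lfloor(b-5n\sqrt y)/a\rfloor\big).$$
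Then $m\ge n/3$ for large $C_0$, and $n-m\lesssim n(x^-+\omega+\sqrt y)/L$. Let $Z_{\max}\asymp ny$ bound the cost of the playoff, and put $n'=\lceil Z_{\max}/a\rceil\asymp nL^{-1/3}$. The strategy has three steps.

1. Run Screen-and-Duel on $m-n'$ coins of type $(1,\lceil n/y\rceil)$, obtaining $I$. If the screen fails, return $I$.
2. Take $n'-\lceil Z/a\rceil$ unused coins, the *late* coins. Run stage 0 on them with $j=1$ and $H=n$. Allow $a$ flips per late coin plus $n\sqrt y$ in total, and return $I$ if a round would exceed this.
3. Keep the two late coins with the longest initial runs of heads (or all, if there are fewer). Flip these coins and $I$ a further $\lfloor n\sqrt y\rfloor$ times each. Return the one with the fewest new tails.

This uses $O(R)$ rounds and at most $ma+5n\sqrt y\le b$ flips. By Lemma 7, failure in step 1 and the loss $q_I-q_*$ within step 1 contribute $O(\kappa/y)$. Two other losses remain.

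*Coins never flipped.* There are $n-m+\lceil Z/a\rceil$ of these, and their biases are independent of step 1. Given step 1, each contributes at most $E(q_*-q)^+\lesssim q_*^2$. By Lemma 7(3), their total contribution is
$$\lesssim\kappa^2\,(n-m+1+n\sqrt y/L)\lesssim\Psi.$$

*Missing the best of $I$ and the late coins.* Condition on step 1 and on $q_I=v$. We show that this loss has mean $O((1+v/\kappa)^3\kappa/y)$. Note that $(n'/n)^2\asymp1/y$.

A late coin's number of flips has second moment $O(n)$. By Chebyshev's inequality, step 2 exceeds its allowance with probability $O(1/y)$. The loss is then at most $v$.

A late coin whose run, capped at $n$, has length $h$ is omitted in step 3 only if two other runs are as long. This has probability $O(\min(1,(n'/(h+1))^2))$. At bias $q$, each length $h<n$ has probability at most $q$. So the coin is omitted with probability $O(qn'+1/y)$, and the resulting loss is
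$$\lesssim n'\int_0^v v\,(qn'+1/y)\,dq\lesssim(1+v/\kappa)^3\,\kappa/y.$$

In the final comparison, we need only consider pairs whose better member has bias at most $v$. By (9) and (10), the pairs that contain $I$ contribute
$$\lesssim\frac{n'}{n}\cdot\frac{\kappa}{\sqrt y}\,(1+v/\kappa)\asymp(1+v/\kappa)\,\kappa/y.$$
Pairs of late coins contribute at most $O(n'v)$ times this bound.

Averaging over $v$ with Lemma 7(3) gives $O(\kappa/y)$. Since $\kappa/y=\kappa L^{1/3}/L\le\Psi$, the total regret is $O(\Psi)$. This completes the proof of Proposition 4. ∎

## 5 Related work

The coins problem, the constant-ratio criterion and the question about contingency come from [MLG04]. Guha and Munagala [GM07, GM13], and more recently Guha [Guh26], give constant-factor approximations to the expected *value* of the chosen arm. Such guarantees do not bound the regret ratio, since the value here is close to one. Lemma 5(1) adapts their idea of projecting a strategy onto a single arm. We condition on the other coins being ordinary, so that the projection controls regret.

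Bounds on rounds in the bandit literature are typically much smaller than ours. For cumulative reward over $T$ plays, $\Theta(\log\log T)$ batches give the minimax rate [PRCS16, GHRZ19]. For finding the best coin with a known gap, $\Theta(\log^*n)$ rounds give the optimal order of sample complexity [AAAK17]. Sequential Halving uses $O(\log n)$ rounds [KKS13], and the instance-dependent lower bounds of [TZZ19, TD25] are at most logarithmic in the instance's complexity. These identification results tolerate at least a constant factor in the number of samples. The criterion of [MLG04] tolerates a constant factor only in the regret, which accounts for the difference.

The closest Bayesian work that we know is that of Cao et al. [CHJXY23], who design and analyse a batched algorithm for best-arm identification. Hardwick and Stout [HS02] compute optimal few-stage designs for two Bernoulli populations. Neither determines how many rounds are needed to track the sequential optimum as $n$ grows.

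Several ingredients have earlier sources. Komiyama et al. [KAKQ21] prove that the optimal Bayesian regret has order $1/b$ for fixed $n$ as $b\to\infty$. We borrow their swap of two nearly tied arms and their use of a shortlist. Carpentier and Valko [CV15] study simple regret with infinitely many arms under polynomial prior tails. Dropping a coin after a few tails goes back to play-the-winner [Rob52] and the failure strategies of [BCZHS97]. Our duel is a doubling version of a Bayesian sequential sign test, in the spirit of Chernoff [Che61].

## 6 Future Work and Contributions

Theorem 1 does not give the exact ratio for fewer than $C_0\ln n$ rounds. It also assumes integer Beta parameters and a single prior shared by all coins. Among the priors it covers, the exponent $(\beta-1)/\beta^3$ is largest at $\beta=2$, where it equals $1/8$. We do not know how much larger the exponent can be when the coins have different Beta priors.

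**Contributions:** For unit-cost coins with a common Beta prior with fixed positive integer parameters, we determined how much contingency a constant regret ratio at every budget requires. It takes $\Theta((\log n)^{5/3})$ rounds when $\beta=1$, and $\Theta(n^{(\beta-1)/\beta^3})$ rounds otherwise. The lower bounds hold regardless of computation, and explicit strategies attain them.
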